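\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\LT}{\textsc{LipschiTrust}}
\newcommand{\FT}{\textsc{FlowTrust}}
\newcommand{\ST}{\textsc{SpillTrust}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\nm}[1]{\left\lVert #1 \right\rVert_1}

\title{FlowTrust: Resilient Trust Propagation\\ with Asymptotically Optimal Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textsc{Solidago} scoring pipeline computes trust scores with \LT{}. Its security theorem states that a user's vouches move the scores, in $\ell_1$ norm, by at most $C=\beta/(1-\beta)$ times this user's trust. We strengthen this theorem with a guarantee on how much trust is actually propagated. We say that a rule has efficiency $\rho$ if, on every network, it propagates at least $\rho$ times as much trust as any rule that obeys the same security bound. First, we show that \LT{} has efficiency $0$. Second, we introduce \FT{}, which obeys the bound, also against coalitions, and has efficiency at least $1/2+\sqrt{(1-\beta)/27}$. Third, we prove that no rule obeying the bound exceeds $1/2+3\sqrt{1-\beta}$. Fourth, if casting vouches must never lower a score, the best efficiency is $(e\ln C+O(1))/C$ as $C\to\infty$. A second rule, \ST{}, achieves this with a security bound stronger than the original one.
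\end{abstract}

\section{Introduction}

Since September 2023, the platform Tournesol has weighted its users' judgments of videos by trust scores, which spread from a set of pretrusted users along peer-to-peer vouches~\cite{solidago}. Such scores are a defense against fake accounts~\cite{douceur}, so no user should have much control over them. Hoang et al.\ designed \LT{} for this purpose. They proved~\cite[Theorem 3.2]{solidago} that, for a decay parameter $\beta\in(0,1)$, its output $T(G)$ on a network $G$ satisfies
\begin{equation}\label{eq:res}
\nm{T(G)-T(G^{-u})}\le C\cdot T_u(G^{-u}),\qquad C\triangleq\frac{\beta}{1-\beta},
\end{equation}
where $G^{-u}$ is the network without the vouches cast by user $u$.

Inequality~\eqref{eq:res} is only half of what a community needs, since the rule that ignores all vouches satisfies it too. The other half is that vouched users receive substantial trust. On this point, \cite{solidago} shows only that users reachable from a pretrusted user get a positive score. We ask how much trust can be propagated subject to~\eqref{eq:res}.

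\paragraph{Contributions.}
We compare a rule, on each network, with the best rule for that network among all those satisfying~\eqref{eq:res}. We call the worst ratio of propagated trust its \emph{efficiency}. The efficiency of \LT{} is $0$ for every $\beta$ (Proposition~\ref{prop:zero}). Our main contribution is to show that the best efficiency compatible with~\eqref{eq:res} is
\[
\tfrac12+\Theta\big(\sqrt{1-\beta}\big).
\]
It is reached, up to the constant in the second term, by a new rule called \FT{} (Theorems~\ref{th:sec}, \ref{th:eff} and~\ref{th:upper}). This rule keeps the constant $C$ unchanged, and it withstands coalitions.

\LT{} is also \emph{monotone}, in that no score drops when a user casts their vouches. Our second contribution is the price of this property. The best efficiency of a monotone rule is $(e\ln C+O(1))/C$ (Theorems~\ref{th:spilleff} and~\ref{th:uppermono}). It is reached by \ST{}, for which the factor $T_u(G^{-u})$ in~\eqref{eq:res} can even be rounded down to an integer (Theorem~\ref{th:spillsec}).

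\paragraph{Related work.}
\LT{} descends from \textsc{EigenTrust}~\cite{eigentrust}. For other rules based on random walks, the gains of fake accounts are bounded in~\cite{meritrank,choly}. Network flows are the other classical tool~\cite{levienaiken,cheng,sumup}, and were recently applied to payments in~\cite{agentvalve}. The closest rule to \FT{} is Levien's Advogato metric~\cite{levien}. It has vertex capacities, and a user keeps one unit before forwarding any. We borrow both ideas. Flow-based guarantees typically bound what an attacker can \emph{obtain} across a cut, whereas~\eqref{eq:res} also counts the trust that the attacker \emph{displaces} among other users. This is where the threshold $1/2$ comes from. We know of no earlier rule proved to satisfy~\eqref{eq:res} with positive efficiency, nor of earlier upper bounds on efficiency.

Several of our tools are known. Raskhodnikova and Smith~\cite{rs} stabilize a flow in $\ell_1$ norm by a strictly convex selection, in order to release degree distributions privately. Comparing convex-cost flows along cycles is classical~\cite{granot}. \ST{} combines Hajek's balanced loads~\cite{hajek} with the overflow rule of the divisible sandpile~\cite{levine}. To our knowledge, the averaging argument that secures \FT{} and the tight efficiency bounds are new. Resilient \emph{aggregation}~\cite{allouah,bonnet} concerns a later module of the pipeline, and is complementary to this work.

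\paragraph{Paper structure.}
Section~\ref{sec:problem} defines efficiency. Sections~\ref{sec:flow} and~\ref{sec:spill} present the two rules, and Section~\ref{sec:limits} gives the matching impossibility results. Section~\ref{sec:eval} compares the guarantees, and Section~\ref{sec:concl} concludes. Complete proofs are in the Appendix.

\section{Problem formulation}\label{sec:problem}

\paragraph{Networks.}
A network $G$ has users $[U]$, a pretrusted set $P\subseteq[U]$, and a set of vouches $(u,v)$. We write $Q\triangleq[U]\setminus P$, and $N(u)$ for the set of vouchees of $u$ in $Q\setminus\{u\}$. The set $R(G)$ consists of the users of $Q$ that can be reached from $P$ by a path of vouches. For $S\subseteq[U]$, the network $G^{-S}$ is obtained by \emph{silencing} $S$, that is, by deleting all vouches cast by its members. We fix $\beta\in(0,1)$ and $C=\beta/(1-\beta)$, and write $z_+=\max\{z,0\}$.

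\paragraph{Trust rules.}
A \emph{rule} $T$ assigns to each network a vector $T(G)\in[0,1]^U$, equal to $1$ on $P$ and to $0$ on $Q\setminus R(G)$. It is \emph{resilient} if~\eqref{eq:res} holds for all $G$ and $u$. It is \emph{monotone} if $T(G)\ge T(G^{-u})$ for all $G$ and $u$.

\LT{} is the solution of $T=\min\{\mathbf 1_P+\beta V^\top T,1\}$. Here $V_{uv}=1/(V^{sink}+d_u)$ if $u$ vouches for $v$ and $V_{uv}=0$ otherwise, where $d_u$ is the number of vouchees of $u$ and $V^{sink}\ge0$ is a parameter. It is a resilient and monotone rule, and it is positive on $R(G)$~\cite[Theorem 3.2, Propositions 3.3 and 3.4]{solidago}. Its constant $C$ cannot be lowered by a finer analysis. Indeed, level $j$ of a $d$-ary tree with a pretrusted root receives $(\beta d/(V^{sink}+d))^j$ in total, and the sum over $j\ge1$ approaches $C$ on wide and deep trees.

\paragraph{Efficiency.}
The \emph{propagated trust} is $M_T(G)\triangleq\sum_{v\in Q}T_v(G)$. We define
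\[
\OPT(G)\triangleq\sup_{T\text{ resilient}}M_T(G),\qquad
\eff(T)\triangleq\inf_{G:\,\OPT(G)>0}\frac{M_T(G)}{\OPT(G)}.
\]
The benchmark is demanding, as the competing rule may be tailored to $G$.

\paragraph{Flows.}
A \emph{flow} is a family of numbers $f_{uv}\ge0$, for $v\in N(u)$, whose forwarded amounts $x_u\triangleq\sum_vf_{uv}$ and kept amounts $t_v\triangleq\sum_uf_{uv}-x_v$ satisfy
\[
x_p\le C\quad(p\in P),\qquad 0\le t_v\le1\quad(v\in Q).
\]
Its \emph{value} is $|f|\triangleq\sum_{v\in Q}t_v$. It is \emph{$\kappa$-capped} if $x_u\le\kappa$ for all $u\in Q$. By convention, $t_p=1$ for $p\in P$. We write $x(f)$ and $t(f)$ when the flow needs to be named.

\begin{proposition}\label{prop:opt}
$\OPT(G)=\min_{X\subseteq[U]}\big(C|X|+|R(G^{-X})|\big)$, and this is the largest value of a $C$-capped flow. The supremum defining $\OPT(G)$ is attained by a monotone rule.
\end{proposition}
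\begin{proof}[Proof sketch]
Silencing $X$ one user at a time gives the upper bound. A rule that follows the paths of a fixed maximum flow attains it. See Appendix~\ref{app:flows}.
\end{proof}

\begin{proposition}\label{prop:zero}
For all $\beta$ and $V^{sink}$, the efficiency of \LT{} is $0$.
\end{proposition}
\begin{proof}
Let $n^2$ pretrusted users vouch for the same $n$ users of $Q$. Let each of them also vouch for $\lceil C\rceil$ users of $Q$ for whom nobody else vouches. These last users can keep a flow of value $Cn^2$, so $\OPT\ge Cn^2$. \LT{} gives each of them at most $1/n$. It thus propagates at most $n+n\lceil C\rceil$. Let $n\to\infty$.
\end{proof}

\section{Trust propagation}\label{sec:flow}

\paragraph{Intuition.}
Suppose that trust is allocated by a maximum flow. When a user who forwards $x$ is silenced, the users downstream may lose $x$, and others may gain $x$ through rerouting. The $\ell_1$ change is then $2x$, which suggests capping $x$ at $C/2$. One can do better, because flow that \emph{cannot} be rerouted is counted only once. \FT{} lets users exceed $C/2$ at a quadratic cost, so that they do so only when their flow is hard to replace. It then averages over the price of trust, which converts this cost into a bound on rerouting.

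\paragraph{Defining \FT{}.}
For a price $\lambda>0$, let
\[
J_\lambda(f)\triangleq\lambda|f|-\sum_{u\in Q}\phi(x_u),\qquad
\phi(x)\triangleq\frac2C\Big(x-\frac C2\Big)_+^2.
\]
Among the flows that maximize $J_\lambda$, keep those that minimize $\sum_ux_u$. Among these, keep those that minimize $\sum_{v\in Q}t_v^2$. We call the remaining flows \emph{$\lambda$-optimal}. The set kept at each stage is nonempty, compact and convex. By strict convexity, all $\lambda$-optimal flows thus have the same vector of kept amounts $t^\lambda(G)$. We define
\[
\FT(G)\triangleq\int_0^\infty e^{-\lambda}\,t^\lambda(G)\,d\lambda.
\]

\begin{proposition}\label{prop:compute}
Each coordinate of $t^\lambda(G)$ is nondecreasing in $\lambda$, and \FT{} is a well-defined rule. For fixed rational $\beta$, it can be computed within $\ell_1$ error $\varepsilon$ in time polynomial in $U$ and $1/\varepsilon$.
\end{proposition}

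\paragraph{The security guarantee of \FT{}.}
The case $S=\{u\}$ of the next theorem is~\eqref{eq:res}.

\begin{theorem}\label{th:sec}
Let $T=\FT$. For every network $G$ and every set $S$ of users,
\begin{equation}\label{eq:coal}
\nm{T(G)-T(G^{-S})}\le C\sum_{u\in S}T_u(G^{-S}).
\end{equation}
\end{theorem}
\begin{proof}[Proof sketch]
Take $S=\{u\}\subseteq Q$. At price $\lambda$, the $\ell_1$ change is at most $2x_u$ minus the drop in flow value. The drop in the optimum of $J_\lambda$ is at least $(2x_u-C)_+$. Under the weight $e^{-\lambda}$, the two drops have the same average. Finally, $u$ has no effect at prices where $t_u^\lambda(G^{-u})<1$. See Appendix~\ref{app:sec}.
\end{proof}

Suppose that $k$ attackers create any number of fake accounts, which are neither pretrusted nor vouched for from outside the coalition. Let $S$ contain the attackers and these accounts. The fake accounts have zero trust in $G^{-S}$, so the coalition moves the scores by at most $Ck$. The proof of~\cite{solidago} also extends to~\eqref{eq:coal} for \LT{}. Our gain is to obtain~\eqref{eq:coal} together with the following guarantee.

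\paragraph{The efficiency guarantee of \FT{}.}

\begin{theorem}\label{th:eff}
$\displaystyle\eff(\FT)\ge\max\Big\{1-\frac\beta2,\ \frac12+\sqrt{\frac{1-\beta}{27}}\Big\}$.
\end{theorem}
\begin{proof}[Proof sketch]
The propagated trust is the average optimum of $J_\lambda$, so it suffices to exhibit good flows. For the first bound, we use a $C/2$-capped flow. For the second, we add to half of a maximum flow a small flow that is absorbed as early as possible. See Appendix~\ref{app:eff}.
\end{proof}

\paragraph{Other properties.}
The next two results are proved in Appendix~\ref{app:other}. The first shows that cycles of vouches cannot be used for self-promotion.

\begin{proposition}\label{prop:own}
Under \FT{}, a user's score does not depend on their own vouches.
\end{proposition}

The second shows that nothing is lost if trust gained and trust lost are bounded separately. For monotone rules and $S=\{u\}$, the condition below is equivalent to~\eqref{eq:res}.

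\begin{proposition}\label{prop:setwise}
There is a rule $T$ with $M_T(G)=\OPT(G)$ for all $G$, and such that, for all sets of users $A$ and $S$,
\[
\Big|\sum_{v\in A}\big(T_v(G)-T_v(G^{-S})\big)\Big|\le C\sum_{u\in S}T_u(G^{-S}).
\]
\end{proposition}

\section{Monotone trust propagation}\label{sec:spill}

Under \FT{}, a user's vouches may redirect trust away from others. We now give a rule where this never happens.

\paragraph{Defining \ST{}.}
Consider supplies $s\in\mathbb R_+^U$, with $s_u=0$ whenever $N(u)=\emptyset$. Each user $u$ splits $s_u$ among $N(u)$, and the \emph{load} of $v\in Q$ is the total that $v$ receives. Let $B(s)\in\mathbb R_+^Q$ be the achievable load vector of least Euclidean norm. Conversely, loads $y\in\mathbb R_+^Q$ determine supplies by
\[
s_u(y)\triangleq\begin{cases}0&\text{if }N(u)=\emptyset,\\ C&\text{if }N(u)\neq\emptyset\text{ and }u\in P,\\ \sigma(y_u)&\text{otherwise,}\end{cases}
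\qquad\text{where }\sigma(z)\triangleq\min\{C,\beta(z-1)_+\}.
\]
Thus users keep their first unit, and pass part of the overflow to their least loaded vouchees.

\begin{proposition}\label{prop:spill}
The map $y\mapsto B(s(y))$ has a unique fixed point $y$. Its $k$-th iterate from $0$ is within $\ell_1$ distance $CU\beta^k$ of $y$.
\end{proposition}

We define $\ST_v(G)\triangleq\min\{1,y_v\}$ for $v\in Q$, and $\ST_p(G)\triangleq1$ for $p\in P$.

\paragraph{The guarantees of \ST{}.}
The following bound implies~\eqref{eq:res} and~\eqref{eq:coal}. It adds that users without full trust have no influence at all on the scores.

\begin{theorem}\label{th:spillsec}
$T=\ST$ is a monotone rule. For all $G$ and $S$,
\[
\nm{T(G)-T(G^{-S})}\le C\sum_{u\in S}\big\lfloor T_u(G^{-S})\big\rfloor.
\]
\end{theorem}

\begin{theorem}\label{th:spilleff}
$\displaystyle\eff(\ST)\ge\frac K{C+K}$, where $\displaystyle K\triangleq e\beta\ln\Big(1+\frac{C+1}e\Big)$. As $C\to\infty$, this bound is $(e\ln C-e+o(1))/C$.
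\end{theorem}
\begin{proof}[Proof sketch]
Security follows from the conservation of load. For efficiency, each load level $\ell>1$ defines a cut, made of the users at or above $\ell$ who have a vouchee below $\ell$. We average Proposition~\ref{prop:opt} over these cuts. See Appendix~\ref{app:spill}.
\end{proof}

Either of our rules $T$ may give $0$ to a reachable user. If this is undesirable, one can use $(1-\delta)T+\delta\,\LT$ for a small $\delta>0$. This rule is resilient, because the right side of~\eqref{eq:res} is linear in the rule. It is positive on $R(G)$, it is monotone if $T$ is, and its efficiency is at least $(1-\delta)\eff(T)$.

\section{Limits of trust propagation}\label{sec:limits}

The following bounds assume neither symmetry between users nor computability.

\begin{theorem}\label{th:upper}
Every resilient rule has efficiency at most $\frac12+3\sqrt{1-\beta}$.
\end{theorem}

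\begin{theorem}\label{th:uppermono}
If $C\ge1$, every resilient and monotone rule has efficiency at most $(e\ln C+1)/C$.
\end{theorem}
\begin{proof}[Proof sketch]
Both proofs start from a tree of groups of users with spare capacity at every level. We silence groups until no spare capacity is left, while keeping $\OPT$ large. A resilient rule can reroute only part of the lost trust, and a monotone rule cannot reroute any. See Appendix~\ref{app:upper}.
\end{proof}

\section{Evaluation}\label{sec:eval}

Our evaluation is analytical, and we report no experiments. The table gives rounded values of the bounds on efficiency. Tournesol uses $\beta=0.8$ and $V^{sink}=5$~\cite{solidago}.

\begin{center}
\begin{tabular}{lccc}
\hline
 & $\beta=0.8$ & $\beta=0.99$ & $\beta\to1$\\
\hline
\LT{} & $0$ & $0$ & $0$\\
\ST{} & $\ge0.36$ & $\ge0.089$ & $\sim e\ln C/C$\\
Any resilient monotone rule & $\le1$ & $\le0.137$ & $\le(e\ln C+1)/C$\\
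\FT{} & $\ge0.6$ & $\ge0.519$ & $\to1/2$\\
Any resilient rule & $\le1$ & $\le0.8$ & $\le1/2+o(1)$\\
\hline
\end{tabular}
\end{center}

A gap also appears on simple networks. With Tournesol's parameters, consider a finite $5$-ary tree with a pretrusted root. \LT{} propagates less than $\sum_{j\ge1}0.4^j=2/3$. Both of our rules give $0.8$ to each child of the root, for a total of $4=\OPT$.

\section{Conclusion}\label{sec:concl}

The security bound of \LT{} is compatible with propagating, on every network, more than half of the largest possible amount of trust. The fraction one half is asymptotically optimal, and monotonicity lowers it to about $e\ln C/C$. These guarantees concern total trust. They do not say that each user, or each network, fares better than under \LT{}. Appendix~\ref{app:open} lists the questions that remain.

\appendix
\begin{center}{\huge Appendix}\end{center}

\section{Flows (proof of Proposition~\ref{prop:opt})}\label{app:flows}

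We view flows as circulations in a digraph $\widehat G$. Its vertices are a root $o$, a vertex $u^+$ for each user $u$, and a vertex $v^-$ for each $v\in Q$. It has three kinds of arcs.
\begin{itemize}
\item The \emph{gate} of $u$ carries $x_u$. It is $o\to u^+$ if $u\in P$, and $u^-\to u^+$ if $u\in Q$.
\item For $v\in N(u)$, the \emph{vouch arc} $u^+\to v^-$ carries $f_{uv}$.
\item For $v\in Q$, the \emph{trust arc} $v^-\to o$ carries $t_v$.
\end{itemize}
Flows are exactly the nonnegative circulations that carry at most $C$ on the gates of $P$ and at most $1$ on trust arcs. The flows of $G^{-S}$ are the flows of $G$ that vanish on the gates of $S$.

\begin{lemma}\label{lem:cut}
The largest value of a $\kappa$-capped flow is $\min_X\big(C|X\cap P|+\kappa|X\cap Q|+|R(G^{-X})|\big)$.
\end{lemma}
\begin{proof}
Split $o$ into a source and a sink, and apply the max-flow min-cut theorem. Vouch arcs have infinite capacity. Once the gates of a set $X$ are cut, the trust arcs that remain to be cut are exactly those of $R(G^{-X})$.
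\end{proof}

For $c\in(0,1]$, call a flow $f$ \emph{$c$-lean} if $t(f)\le c$ on $Q$, and if no other flow $g\le f$ has $|g|=|f|$ and $t(g)\le c$ on $Q$.

\begin{lemma}\label{lem:lean}
For every flow $f$ with $t(f)\le c$ on $Q$, there is a $c$-lean flow $g\le f$ of the same value. A $c$-lean flow has no directed cycle of vouches in its support, and it has $t_u=c$ whenever $u\in Q$ and $x_u>0$.
\end{lemma}
\begin{proof}
For the first claim, minimize $\sum_ux_u(g)$ over the compact set of flows $g\le f$ with $|g|=|f|$ and $t(g)\le c$ on $Q$.

Now take a $c$-lean flow. Reducing it along a cycle would leave $t$ unchanged, so its support is acyclic. Suppose that $u\in Q$ has $x_u>0$ and $t_u<c$. Follow the support from $u$ until reaching a user $v$ with $x_v=0$. Then $t_v>0$. Reducing the flow slightly along this path moves a small amount from $t_v$ to $t_u$, which contradicts leanness.
\end{proof}

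\begin{proof}[Proof of Proposition~\ref{prop:opt}]
Let $T$ be resilient. Silencing the members of $X$ one at a time gives
\begin{equation}\label{eq:chain}
\nm{T(G)-T(G^{-X})}\le C|X|.
\end{equation}
Since $M_T(G^{-X})\le|R(G^{-X})|$, we get $\OPT(G)\le\min_X(C|X|+|R(G^{-X})|)$. By Lemmas~\ref{lem:cut} and~\ref{lem:lean}, this minimum is the value of a $C$-capped $1$-lean flow $f$.

We now build a rule from $f$. Let $G'$ have the same users and pretrusted set as $G$. Each $p\in P$ sends mass $f_{pv}$ to each $v$. Of the mass arriving at $v\in Q$, a fraction $t_v/(t_v+x_v)$ stops, and a fraction $f_{vw}/(t_v+x_v)$ is sent to each $w$. Mass sent along a vouch that is absent from $G'$ is destroyed. Let $T_v(G')$ be the mass that stops at $v\in Q$. On all other networks, let $T=\mathbf 1_P$.

By induction along the acyclic support, $T_v(G')\le t_v$, with equality if $G'=G$. So $T$ is a rule and $M_T(G)=|f|$. Silencing $u$ only destroys mass, so $T$ is monotone. By acyclicity, it does not change $T_u$. The total loss is at most the mass sent by $u$. This is at most $C$ if $u\in P$, and it is $0$ if $x_u=0$. Otherwise $t_u=1$ by Lemma~\ref{lem:lean}, and this mass is $x_uT_u(G')\le CT_u(G')$. Hence $T$ is resilient.
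\end{proof}

\section{\FT{} (proofs)}

\subsection{Proof of Proposition~\ref{prop:compute}}

Let $\lambda\ge\lambda'>0$ and $S\subseteq[U]$. Let $f$ be $\lambda$-optimal for $G$, and let $f'$ be $\lambda'$-optimal for $G^{-S}$. We write $x,t$ and $x',t'$ for their forwarded and kept amounts.

Define a weighted digraph $H$ from the arcs of $\widehat G$ on which $f$ and $f'$ differ. An arc keeps its direction, and is called \emph{forward}, if $f$ is larger on it. Otherwise it is reversed and called \emph{backward}. Its weight is the absolute difference. These weights form a circulation on $H$, so they decompose into simple directed cycles with positive weights. In particular, every arc of $H$ lies on such a cycle.

A simple cycle enters and leaves $o$ at most once. It thus has at most one forward and at most one backward trust arc. Its \emph{value} is the number of forward trust arcs minus the number of backward ones.

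\begin{lemma}\label{lem:exchange}
If a simple directed cycle of $H$ of value $\nu$ contains a trust arc and no gate of $S$, then $(\lambda-\lambda')\nu>0$.
\end{lemma}
\begin{proof}
Let $\chi$ be $+1$ on the forward arcs of the cycle, $-1$ on its backward arcs, and $0$ elsewhere. Take $\eta>0$ smaller than all weights on the cycle. The circulations $g=f-\eta\chi$ and $g'=f'+\eta\chi$ lie between $f$ and $f'$ on every arc, so they are flows of $G$. Since the cycle avoids the gates of $S$, $g'$ is a flow of $G^{-S}$.

On each arc, the two amounts keep their sum and stay between their former values. By convexity of $\phi$,
\[
J_\lambda(g)+J_{\lambda'}(g')\ge J_\lambda(f)+J_{\lambda'}(f')-\eta(\lambda-\lambda')\nu.
\]
Suppose that $(\lambda-\lambda')\nu\le0$. Then $g$ and $g'$ both maximize their objectives. The sum over the two flows of $\sum_ux_u$ is unchanged, so both also pass the first tie-break. But the sum over the two flows of $\sum_vt_v^2$ has strictly decreased, since the cycle contains a trust arc. This contradicts the second tie-break for $f$ or for $f'$.
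\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compute}]
Take $S=\emptyset$. A simple cycle through a backward trust arc has value $\nu\le0$, which Lemma~\ref{lem:exchange} excludes. Hence $t^\lambda\ge t^{\lambda'}$, and the integral is well defined. No flow enters $Q\setminus R(G)$ from outside, so its members keep nothing. Thus \FT{} is a rule.

Let $n=\lceil U/\varepsilon\rceil$. Split $(0,\infty)$ into $n$ intervals of mass $1/n$ under $e^{-\lambda}d\lambda$. Each has length at least $1/n$, so we can pick in it a rational price with $O(\log n)$ bits. Since $t_v^\lambda$ is nondecreasing with values in $[0,1]$, its average over these prices is within $1/n$ of its integral.

Maximizing $J_\lambda$ is a convex quadratic program, with additional variables for the excesses $z_u=(x_u-C/2)_+$. By strict convexity of the square, all maximizers have the same excesses $z_u^*$, hence the same value $m^*$. They therefore form the polytope of flows with $|f|=m^*$ and $x_u\le C/2+z_u^*$ on $Q$. The two tie-breaks are then a linear program and a convex quadratic program. Rational convex quadratic programs can be solved exactly in polynomial time~\cite{ktk}.
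\end{proof}

\subsection{Proof of Theorem~\ref{th:sec}}\label{app:sec}

From now on, $\lambda'=\lambda$. We set $S_\lambda\triangleq\{u\in S:t'_u=1\}$, and we let $W_\lambda(G)$ be the maximum of $J_\lambda$ over the flows of $G$. Note that $f$ is $1$-lean. Indeed, a smaller flow of equal value would have no larger penalty, and a smaller $\sum_ux_u$.

\begin{lemma}\label{lem:gain}
Both $\nm{(t-t')_+}$ and $\nm{(t'-t)_+}$ are at most $\sum_{u\in S_\lambda}x_u$. If $S\subseteq P$, then $t\ge t'$.
\end{lemma}
\begin{proof}
Consider a simple directed cycle of $H$ that contains a trust arc. By Lemma~\ref{lem:exchange}, it contains a gate of $S$. All such gates in $H$ are forward, since $f'$ vanishes on them. Follow the cycle from $o$, and let $u$ be the first member of $S$ whose gate is met.

We claim that $u\in S_\lambda$. This is clear if $u\in P$. Otherwise $x_u>0$, so $t_u=1$ by Lemma~\ref{lem:lean}. If $t'_u<1$, then $u^-\to o$ is a forward arc of $H$. Append it to the part of the cycle from $o$ to $u^-$. This gives a simple cycle with a trust arc and no gate of $S$, which contradicts Lemma~\ref{lem:exchange}.

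The gate of $u\in S_\lambda$ has weight $x_u$. So, in a cycle decomposition of $H$, the cycles with a trust arc have total weight at most $\sum_{u\in S_\lambda}x_u$. Each has at most one trust arc in each direction, which proves both bounds.

If $S\subseteq P$, each such cycle leaves $o$ through a gate of $S$. It then cannot contain a backward trust arc, so $t\ge t'$.
\end{proof}

\begin{lemma}\label{lem:marginal}
If $S\subseteq Q$, then $W_\lambda(G)-W_\lambda(G^{-S})\ge\sum_{u\in S}(2x_u-C)_+$.
\end{lemma}
\begin{proof}
The flow $f$ maximizes the differentiable function $J_\lambda$ on a convex set that contains $f'$. Hence $\lambda(|f'|-|f|)\le\sum_{u\in Q}\phi'(x_u)(x'_u-x_u)$. It follows that
\[
J_\lambda(f)-J_\lambda(f')\ge\sum_{u\in Q}\big[\phi(x'_u)-\phi(x_u)-\phi'(x_u)(x'_u-x_u)\big].
\]
Every term is nonnegative, by convexity. For $u\in S$, we have $x'_u=0$, and the term equals
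\[
x_u\phi'(x_u)-\phi(x_u)=\frac2C\Big(x_u-\frac C2\Big)_+\Big(x_u+\frac C2\Big)\ge(2x_u-C)_+.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:envelope}
For every network, $M_{\FT}(G)=\int_0^\infty e^{-\lambda}W_\lambda(G)\,d\lambda$.
\end{lemma}
\begin{proof}
This is the standard envelope argument. As a maximum of affine functions, $W_\lambda(G)$ is convex in $\lambda$, and $m(\lambda)=\sum_{v\in Q}t_v^\lambda(G)$ is a subgradient. Moreover, $0\le W_\lambda(G)\le\lambda U$. Thus $W_\lambda(G)=\int_0^\lambda m(\mu)\,d\mu$. By Fubini's theorem, $\int_0^\infty e^{-\lambda}W_\lambda(G)\,d\lambda=\int_0^\infty e^{-\mu}m(\mu)\,d\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sec}]
If $S\subseteq P$, Lemma~\ref{lem:gain} gives $\nm{t-t'}\le C|S|$ at every price. Integrating gives~\eqref{eq:coal}.

Now let $S\subseteq Q$. At every price, $\nm{t-t'}=2\nm{(t-t')_+}-(|f|-|f'|)$. We integrate, and apply Lemma~\ref{lem:envelope} to $G$ and to $G^{-S}$:
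\[
\nm{T(G)-T(G^{-S})}\le\int_0^\infty e^{-\lambda}\Big[2\nm{(t-t')_+}-\big(W_\lambda(G)-W_\lambda(G^{-S})\big)\Big]d\lambda.
\]
By Lemmas~\ref{lem:gain} and~\ref{lem:marginal}, the bracket is at most
\[
\sum_{u\in S_\lambda}\big(2x_u-(2x_u-C)_+\big)\le C|S_\lambda|\le C\sum_{u\in S}t_u^\lambda(G^{-S}).
\]
This proves~\eqref{eq:coal} for $S\subseteq Q$.

For a general $S$, first silence $S\cap P$ in $G$, and then silence $S\cap Q$ in $G^{-(S\cap P)}$. The two steps move the scores by at most $C|S\cap P|$ and $C\sum_{u\in S\cap Q}T_u(G^{-S})$. These bounds add up to~\eqref{eq:coal}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:eff}}\label{app:eff}

Since $\int_0^\infty e^{-\lambda}d\lambda=\int_0^\infty\lambda e^{-\lambda}d\lambda=1$, Lemma~\ref{lem:envelope} shows that every flow $h$ satisfies
\begin{equation}\label{eq:witness}
M_{\FT}(G)\ge|h|-\sum_{u\in Q}\phi(x_u(h)).
\end{equation}

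\paragraph{First bound.}
Let $h$ be a $C/2$-capped flow of largest value. Its penalty is zero. Let $X$ attain the minimum in Lemma~\ref{lem:cut} for $\kappa=C/2$, and set $k=|X\cap Q|$ and $r=|R(G^{-X})|$. Every $u\in X\cap Q$ lies in $R(G^{-X})$. Otherwise, removing $u$ from $X$ would leave the reachable set unchanged and lower the minimum. So $k\le r$. As $C(1-\beta)=\beta$, we have
\[
\frac C2k+r-\Big(1-\frac\beta2\Big)(Ck+r)=\frac\beta2(r-k)\ge0.
\]
With Proposition~\ref{prop:opt}, this gives $|h|\ge(1-\beta/2)(C|X|+r)\ge(1-\beta/2)\OPT(G)$.

\paragraph{Second bound.}
Let $f$ be a $C$-capped flow of value $\OPT=\OPT(G)$, and let $\eta=\sqrt{(1-\beta)/12}\le1/2$. By Lemma~\ref{lem:lean}, there is a $\frac12$-lean flow $g\le\eta f$ of value $\eta\,\OPT$. Each user of $Q$ who forwards under $g$ keeps $1/2$ under $g$. So there are at most $2\eta\,\OPT$ such users.

Let $h=f/2+g$. Its kept amounts lie in $[0,1]$, and its forwarded amounts are at most $C/2+\eta C\le C$. So $h$ is a flow. Only the users who forward under $g$ can be penalized, each by at most $2\eta^2C$. By~\eqref{eq:witness},
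\[
M_{\FT}(G)\ge\Big(\frac12+\eta-4\eta^3C\Big)\OPT.
\]
Finally, $4\eta^2C=\beta/3\le1/3$. The factor is thus at least $\frac12+\frac23\eta=\frac12+\sqrt{(1-\beta)/27}$.\qed

\subsection{Other propositions}\label{app:other}

\begin{proof}[Proof of Proposition~\ref{prop:own}]
It suffices to show that $t_u=t'_u$ at every price, when $S=\{u\}\subseteq Q$. If $x_u=0$ or $t'_u<1$, Lemma~\ref{lem:gain} gives $t=t'$. Otherwise $t'_u=1$, and $t_u=1$ by Lemma~\ref{lem:lean}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:setwise}]
Among the $C$-capped flows of largest value, apply the two tie-breaks of Section~\ref{sec:flow}. Let $T(G)$ be the resulting kept amounts. Then $M_T=\OPT$ by Proposition~\ref{prop:opt}. The proofs of Lemmas~\ref{lem:exchange} and~\ref{lem:gain} apply with $\lambda=\lambda'=1$ and $\phi=0$, because a flow that lies between two $C$-capped flows, or below one, is $C$-capped. So the total gain and the total loss are each at most $C\,|\{u\in S:T_u(G^{-S})=1\}|$. The claim follows.
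\end{proof}

\section{\ST{} (proofs)}\label{app:spill}

\subsection{Proof of Proposition~\ref{prop:spill}}

Let $y=B(s)$, and let $h_u\triangleq\min_{v\in N(u)}y_v$ when $N(u)\ne\emptyset$. In any splitting that achieves $y$, user $u$ sends only to vouchees of load $h_u$. Otherwise, shifting a small amount would reduce the norm. The next lemma is a standard property of balanced loads (see~\cite{hajek}), which we prove for completeness.

\begin{lemma}\label{lem:balance}
If $s\le s'$, then $B(s)\le B(s')$. For all $s$ and $s'$, $\nm{B(s)-B(s')}\le\nm{s-s'}$.
\end{lemma}
\begin{proof}
Let $s\le s'$. Fix splittings that achieve $y=B(s)$ and $y'=B(s')$, and let $D=\{v:y_v>y'_v\}$. Let $I$ be the set of users who send a positive amount to $D$ in the first splitting. Suppose that $u\in I$ sends to $v\in D$ in the first splitting, and to $w$ in the second. Then $y'_w\le y'_v<y_v\le y_w$, so $w\in D$. Hence
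\[
\sum_{v\in D}y_v\le\sum_{u\in I}s_u\le\sum_{u\in I}s'_u\le\sum_{v\in D}y'_v,
\]
which forces $D=\emptyset$.

For arbitrary $s$ and $s'$, let $\bar s=\max\{s,s'\}$. Total load equals total supply, so the first claim gives $\nm{B(\bar s)-B(s)}=\nm{\bar s-s}$, and likewise for $s'$. These two quantities add up to $\nm{s-s'}$.
\end{proof}

The function $\sigma$ is nondecreasing and $\beta$-Lipschitz. So $y\mapsto B(s(y))$ is order-preserving, and it is a $\beta$-contraction of $\mathbb R_+^Q$ in $\ell_1$ norm. Its unique fixed point has norm at most $CU$, which proves the proposition.\qed

\subsection{Proof of Theorem~\ref{th:spillsec}}

By induction on the iterates from $0$, unreachable users have zero load. So \ST{} is a rule. Let $y$ and $y'$ be the fixed points for $G$ and $G^{-S}$. The iteration for $G^{-S}$ is the one for $G$, with the supplies of $S$ set to $0$. By Lemma~\ref{lem:balance} and induction, its iterates are no larger. Hence $y'\le y$, and the rule is monotone.

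Write $\Delta_v=\sigma(y_v)-\sigma(y'_v)\ge0$. Since total load equals total supply,
\[
\sum_{v\in Q}(y_v-y'_v)\le C|S\cap P|+\sum_{u\in S\cap Q}\sigma(y_u)+\sum_{u\in Q\setminus S}\Delta_u
=C|S\cap P|+\sum_{u\in S\cap Q}\sigma(y'_u)+\sum_{v\in Q}\Delta_v.
\]
The function $z\mapsto\min\{1,z\}+\sigma(z)$ is $1$-Lipschitz, so $T_v(G)-T_v(G^{-S})+\Delta_v\le y_v-y'_v$ for $v\in Q$. We sum over $v$ and cancel the terms $\Delta_v$:
\[
\nm{T(G)-T(G^{-S})}\le C|S\cap P|+\sum_{u\in S\cap Q}\sigma(y'_u).
\]
Finally, $\sigma(y'_u)\le C$, and $\sigma(y'_u)=0$ unless $T_u(G^{-S})=1$.\qed

\subsection{Proof of Theorem~\ref{th:spilleff}}

\begin{lemma}\label{lem:log}
For all $a,b\ge1$, we have $\displaystyle\ln\frac{a+e-1}{b+e-1}\le\frac{a-1}{eb}$.
\end{lemma}
\begin{proof}
Since $\ln z\le z/e$ for $z>0$, we have $\ln\frac{a+e-1}b\le\frac{a-1}{eb}+\frac1b$. By concavity, $\ln(1+(e-1)z)\ge z$ on $[0,1]$, so $\ln\frac{b+e-1}b\ge\frac1b$. Subtract the second inequality from the first.
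\end{proof}

Let $y$ be the fixed point, extended by $y_p=+\infty$ for $p\in P$. Let $M=M_{\ST}(G)$ and $\Lambda=1+C/\beta$. For $u\in A\triangleq\{u:N(u)\ne\emptyset\}$, set $a_u=\min\{y_u,\Lambda\}$ and $b_u=\max\{1,h_u\}$. The supply of $u\in A$ is $\beta(a_u-1)_+$, and all of it goes to users of load $h_u$. Therefore
\begin{equation}\label{eq:M}
M=\sum_{v\in Q}\frac{y_v}{\max\{1,y_v\}}=\beta\sum_{u\in A}\frac{(a_u-1)_+}{b_u}.
\end{equation}

For $\ell\in(1,\Lambda)$, let $X_\ell=\{u\in A:h_u<\ell\le y_u\}$. By induction along paths, every user of $R(G^{-X_\ell})$ has $y_v\ge\ell$, and hence has trust $1$ in $G$. Proposition~\ref{prop:opt} then gives $\OPT(G)-M\le C|X_\ell|$.

We integrate this inequality over $(1,\Lambda)$ against $d\ell/(\ell+e-1)$. The total weight is $\ln(1+C/(e\beta))=K/(e\beta)$. A user $u$ belongs to $X_\ell$ only when $b_u\le\ell\le a_u$. By Lemma~\ref{lem:log} and~\eqref{eq:M},
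\[
\frac K{e\beta}\big(\OPT(G)-M\big)\le C\sum_{u\in A:\,a_u>b_u}\ln\frac{a_u+e-1}{b_u+e-1}\le\frac{CM}{e\beta}.
\]
Thus $M\ge\frac K{C+K}\OPT(G)$. The asymptotic form follows from $K=e\ln C-e+o(1)$.\qed

\section{Limits of trust propagation (proofs)}\label{app:upper}

\subsection{Towers}

Fix $n\ge0$ and integers $1\le a_i<b_i$ for $1\le i\le n$. Let $m=a_1\cdots a_n$. The \emph{tower} is built from a rooted tree of disjoint groups of users. A group of level $i$ has $a_{i+1}\cdots a_n$ members. The root, of level $0$, is the pretrusted set and has $m$ members. Each group of level $i-1$ has $b_i$ child groups, and each of its members vouches for all members of these children. Each group of level $n$ is a single user, who vouches for $\lceil C\rceil$ new users called \emph{leaves}.

To \emph{prune} the tower, declare the root active and treat $i=1,\dots,n$ in order. For each active group of level $i-1$, declare $a_i$ of its children active, and silence all members of its other children.

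\begin{lemma}\label{lem:tower}
A pruned tower has $\OPT\ge Cm$. Its reachable leaves are those of the active users of level $n$. At most $m\sum_{i=1}^nb_i/a_i$ other users of $Q$ are reachable.
\end{lemma}
\begin{proof}
The active children of an active group have, together, as many members as this group. Matching members level by level gives $m$ disjoint paths from $P$ to level $n$. Send $C$ along each path, and spread it evenly over the leaves at its end. This is a $C$-capped flow of value $Cm$. At level $i\ge1$, the reachable groups are the children of the active groups of level $i-1$, and they have $mb_i/a_i$ members in total. The claim on leaves is immediate.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

If $C<8$, the stated bound exceeds $1$. So assume $C\ge8$, and let $T$ be resilient. Take $n=\lfloor\sqrt{C/2}\rfloor$, $a_i=i$ and $b_i=i+1$, so that $m=n!$. Let $G_0$ be the tower, and let $G_i$ be the network after step $i$ of the pruning below. Let $g_i$ be the total trust of the leaves in $T(G_i)$.

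At step $i$, for each active group of level $i-1$, we silence the child whose descendant leaves have the most trust in $T(G_{i-1})$. This silences $(i-1)!\cdot m/i!=m/i$ users. Every reachable leaf of $G_{i-1}$ descends from an active group of level $i-1$. So the leaves below the silenced children have total trust $D\ge g_{i-1}/(i+1)$ in $G_{i-1}$.

In $G_i$, these leaves have zero trust. The total trust of the other leaves goes from $g_{i-1}-D$ to $g_i$. By~\eqref{eq:chain},
\[
\frac{Cm}i\ge D+g_i-(g_{i-1}-D)\ge g_i-\frac{i-1}{i+1}\,g_{i-1}.
\]
Multiplying by $i(i+1)$ gives $i(i+1)g_i-(i-1)i\,g_{i-1}\le(i+1)Cm$. Summing over $1\le i\le n$ gives $n(n+1)g_n\le Cm\,n(n+3)/2$, that is,
\[
g_n\le Cm\Big(\frac12+\frac1{n+1}\Big).
\]
By Lemma~\ref{lem:tower}, $M_T(G_n)\le g_n+2nm$ and $\OPT(G_n)\ge Cm$. Hence
\[
\eff(T)\le\frac12+\frac1{n+1}+\frac{2n}C\le\frac12+\sqrt{\frac8C}\le\frac12+3\sqrt{1-\beta}.
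\]
The last step uses $8/C\le9/(C+1)=9(1-\beta)$, which holds for $C\ge8$.\qed

\subsection{Proof of Theorem~\ref{th:uppermono}}

Let $T$ be resilient and monotone. Take $n=\lfloor\ln C\rfloor$, and let $a_i=a$ and $b_i=b$ for all $i$. In the unpruned tower, the leaves have total trust at most $Cm$, by~\eqref{eq:chain} with $X=P$.

Choose the active children uniformly at random. Each leaf remains reachable with probability $(a/b)^n$. So, for some pruning, the leaves that remain reachable had total trust at most $Cm(a/b)^n$ in the unpruned tower. By monotonicity, they have no more in the pruned tower. Lemma~\ref{lem:tower} then gives
\[
\eff(T)\le\Big(\frac ab\Big)^n+\frac{nb}{aC}.
\]
Let $b/a\to e$, and write $\ln C=n+\theta$ with $\theta\in[0,1)$. The bound becomes $(e\ln C+e^\theta-e\theta)/C$. The convex function $e^\theta-e\theta$ equals $1$ at $\theta=0$ and $0$ at $\theta=1$, so it is at most $1$ in between.\qed

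\section{Open research challenges}\label{app:open}

\paragraph{Exact efficiency.}
We determined the order of the term $\Theta(\sqrt{1-\beta})$, but not its constant. At $\beta=0.8$, our upper bounds are vacuous.

\paragraph{Faster computation.}
The running time of \FT{} is polynomial in $1/\varepsilon$, and an $\varepsilon$-approximation satisfies~\eqref{eq:coal} up to an additive $2\varepsilon$. An exact polynomial-time algorithm would be preferable.

\paragraph{End-to-end guarantees.}
Our results concern the trust module only. The problem of securing the whole pipeline, raised in~\cite{solidago}, is not addressed here.

\end{document}
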